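# The $L_1$ accuracy of the variable bandwidth kernel estimator as a function of the tail index

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The two-stage variable bandwidth kernel estimator is often recommended for heavy-tailed densities. We determine how heavy the tails must be, and how heavy they may be, for it to reach its fast rate on the whole line. The kernel is compactly supported, Lipschitz and unimodal. The two bandwidths range over the usual consistency region and may depend on the data. For smooth densities with two power tails of index $\gamma\ne1/2,1$, the best order of the expected $L_1$ error is $n^{-2/(5-\gamma)}$ if $\gamma<1/2$, $n^{-4/9}$ if $1/2<\gamma\le2$, and $n^{-12/(11+8\gamma)}$ if $\gamma>2$. In the last case the estimator is polynomially worse than its ideal version. For any density bounded above and below on some interval, the order $n^{-4/9}$ requires an infinite second moment in both tails. For smooth densities on the half-line that vary regularly at both ends, a transformation based on Hill's estimator restores this order for all tail indices.**

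*Index Terms*— **Heavy-tailed distribution, variable bandwidth, pilot estimator, tail index, data transformation.**

## I. Introduction

Sizes of files and durations of sessions in Web traffic are commonly modelled by distributions with power tails. Such data are dense in the body and sparse in the tail, so one amount of smoothing cannot suit both.

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, let $K$ be a kernel, and put $K_h(t)=K(t/h)/h$. The standard estimator is
$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i).\tag{1}$$
Abramson's square root law [2] gives the ideal estimator
$$\hat f^A(x|h)=\frac1n\sum_{i=1}^nK_{h/\sqrt{f(X_i)}}(x-X_i).\tag{2}$$
In practice the unknown $f$ is replaced by the pilot (1):
$$\tilde f^A(x|h_1,h)=\frac1n\sum_{i=1}^nK_{\sigma_i}(x-X_i),\qquad \sigma_i=h\,\hat f_{h_1}(X_i)^{-1/2}.\tag{3}$$

Markovich [1] applies (3) to heavy-tailed data. She selects $h$ by a discrepancy equation, after mapping the data to $[0,1]$ by a transformation adapted to the tail index. The method is motivated by the pointwise mean squared error $n^{-8/9}$, although, as noted in [1], this criterion says little about the tail.

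We ask for which tail indices (3) keeps the corresponding order $n^{-4/9}$ when the error is measured on the whole line. We use the $L_1$ distance. It accounts for the mass in the tail, it is invariant under monotone transformations, and it controls the excess risk of plug-in classification [3].

With a non-negative kernel, (1) cannot beat the $L_1$ order $n^{-2/5}$ [4]. Variable kernel estimates are $L_1$ consistent under mild conditions [5], and their formal bias expansion is given in [6].

The closest earlier results concern the ideal estimator (2). Terrell and Scott [7] showed that distant observations with large bandwidths can destroy its $h^4$ bias. Hall, Hu and Marron [8] described how its pointwise bias depends on the tail. Hall [9] showed that even moderately light tails dominate its mean integrated squared error. For estimators with a pilot, the fast rate has been proved locally, at points or on sets where $f$ is bounded away from zero, and mostly after clipping or truncation [8]–[11]. We know of no exact global rate for (3).

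The global behaviour of (3) differs from that of (2) for a simple reason. Each observation contributes to its own pilot value, so $\hat f_{h_1}(X_i)\ge K(0)/(nh_1)$ and
$$\sigma_i\le B:=h\,\bigl(nh_1/K(0)\bigr)^{1/2}.\tag{4}$$
Far enough in the tail, (3) is therefore a fixed bandwidth estimator again.

Section II gives the exact order of the error in terms of $h$, $h_1$ and the tail index. Section III uses it to choose a transformation, and Section IV draws the consequences for Web data. Proofs are in the appendices.

## II. Accuracy and the tail index

Throughout, $K$ is an even Lipschitz probability density which is positive on $(-1,1)$, zero elsewhere, and non-increasing on $[0,1]$. Epanechnikov's kernel is an example.

Fix a sequence $a_n\to\infty$ with $a_n\le\ln n$, and let $(h,h_1)$ range over
$$\mathcal B_n=[a_n/n,\;1/a_n]^2 .$$
This expresses the usual requirements $h,h_1\to0$ and $nh,nh_1\to\infty$. Put
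$$J_n=J_n(h,h_1)=\mathbb E\|\tilde f^A-f\|_1,\qquad J_n^*=\mathbb E\inf_{(h,h_1)\in\mathcal B_n}\|\tilde f^A-f\|_1 .$$
A lower bound on $J_n^*$ applies to every data-driven selector with values in $\mathcal B_n$, such as cross-validation or the discrepancy method restricted to that range.

The letters $c,C$ denote positive constants that do not depend on $n,h,h_1$. All inequalities are stated for large $n$, uniformly over $\mathcal B_n$.

*Theorem 1:* Let $f$ be bounded and bounded away from zero on some interval. Put $\bar F(R)=\min(\mathbb P\{X_1>R\},\mathbb P\{X_1<-R\})$. Then
$$J_n\ge c\,(nh)^{-1/2},\tag{5}$$
and there is a constant $R_0$ such that, for all $R\ge R_0$,
$$J_n\ge c\,h^2/R-C\min(1,B^2/R^2)\,\bar F(R).\tag{6}$$

*Corollary 1:* Assume the condition of Theorem 1.

(a) If the support of $f$ is bounded on one side, then $J_n^*\ge cn^{-2/5}$.

(b) If $J_n^*=O(n^{-4/9})$, then $\bar F(R)\ge cR^{-2}$ for all large $R$. In particular, both the positive and the negative part of $X_1$ have an infinite second moment.

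Thus heavy tails are necessary for the fast rate. To see when they suffice, put $\ell(x)=1+|x|$. We consider positive, infinitely differentiable densities with
$$|f^{(k)}(x)|\le C_k\,f(x)\,\ell(x)^{-k},\qquad k=1,2,\dots,\tag{7}$$
$$c\,\ell(x)^{-1-1/\gamma}\le f(x)\le C\,\ell(x)^{-1-1/\gamma},\tag{8}$$
where $\gamma>0$ is the tail index. Student's density with $\nu$ degrees of freedom satisfies these conditions with $\gamma=1/\nu$. Define
$$\begin{aligned}\Phi_n={}&h^4+h^2h_1^2+h^2(nh_1)^{-\gamma/(1+\gamma)}+h^{2/(1-\gamma)}\,\mathbf 1\{\gamma<1/2\}\\&+(nh)^{-1/2}+\bigl(n^{3/2}h\,h_1^{1/2}\bigr)^{-1/(1+\gamma)}.\end{aligned}\tag{9}$$

*Theorem 2:* Let $f$ satisfy (7) and (8).

(a) If $nh^3\ge1$ and $nh_1\ge\ln^4n$, then $J_n\le C\Phi_n$. For $\gamma=1/2$ the term $h^4$ in this bound is replaced by $h^4\ln(1/h)$.

(b) If $\gamma\ne1$, then $J_n\ge c\Phi_n$. The same holds for $\gamma=1$ if $(1/f)^{(4)}$ and $(f''/f)''$ are linearly independent.

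*Remark 1:* The first, second and fifth terms of (9) are the local bias, the bias inherited from the pilot, and the local stochastic error. The other three come from the tail.

- The third arises where the pilot stops following $f$ and settles at the level $K(0)/(nh_1)$.
- The fourth arises where the ideal bandwidth $h/\sqrt{f(x)}$ exceeds $|x|$. It is the $L_1$ counterpart of the effect found in [7], [8].
- The last is the mass of the region where the gaps between observations exceed the cap (4).

*Corollary 2:* Assume the conditions of Theorem 2(b), and let $\gamma\ne1/2$. Then $J_n^*\asymp n^{-r(\gamma)}$, where
$$r(\gamma)=\begin{cases}2/(5-\gamma),&0<\gamma<1/2,\\ 4/9,&1/2<\gamma\le2,\\ 12/(11+8\gamma),&\gamma>2.\end{cases}\tag{10}$$
In the three cases this order is attained with $h=h_1$ equal to $n^{-(1-\gamma)/(5-\gamma)}$, $n^{-1/9}$ and $n^{-3/(11+8\gamma)}$, respectively. For $\gamma=1/2$,
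$$cn^{-4/9}\le J_n^*\le Cn^{-4/9}(\ln n)^{1/9}.$$

*Corollary 3:* Let $f$ satisfy (7) and (8) with $\gamma>2$. For a suitable $h$, the expected $L_1$ error of the ideal estimator (2) is

- $O(n^{-4/9})$ if $\gamma<3$,
- $O(n^{-4/9}\ln n)$ if $\gamma=3$,
- $O(n^{-4/(3+2\gamma)})$ if $\gamma>3$.

Each of these is smaller than $J_n^*$ by a power of $n$.

Hence the common practice of analysing (2) in place of (3) gives the wrong rate for every $\gamma>2$.

*Remark 2:* Take $h=n^{-1/9}$ and $h_1=n^{-1/5}$, the orders used in [1], and let $\gamma\ne1/2$. By Theorem 2, $J_n=O(n^{-4/9})$ if and only if $1/2<\gamma\le19/10$.

*Remark 3:* The extra condition at $\gamma=1$ excludes the Cauchy density, for which $(1/f)^{(4)}=0$. For the excluded densities, Theorem 2(a) gives $J_n^*=O(n^{-4/9})$, but we do not determine the exact order.

## III. Transformation approach

For positive data one can apply (3) to $Y_i=T(X_i)$, where $T$ is smooth and increasing, and obtain an estimate $\hat g$ of their density $g$. The estimate of $f$ is then
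$$\hat f(x)=\hat g(T(x))\,T'(x).\tag{11}$$
Parametric families of transformations were studied in [12]. The idea of adapting $T$ through Hill's estimator comes from [13] and is used in [1]. There
$$T(x)=1-(1+\hat\gamma x)^{-1/(2\hat\gamma)},$$
which sends the fitted Pareto law to a triangular law on $[0,1]$.

For estimator (3), a bounded target cancels the gain in rate. Indeed, since $\int\hat g=1$, the $L_1$ error of (11) is at least $\frac12\|\hat g-g\|_1$. So for each fixed value of the parameter, Corollary 1(a) limits the order to $n^{-2/5}$ whenever $f$ satisfies the condition of Theorem 1.

Corollary 2 suggests moving both ends of the distribution to tail indices between $1/2$ and $2$ instead. Let
$$\hat\gamma_+=\frac1k\sum_{i=1}^k\ln\bigl(X_{(n-i+1)}/X_{(n-k)}\bigr)$$
be Hill's estimator [14], and let $\hat\gamma_-$ be the same statistic computed from $1/X_1,\dots,1/X_n$. Let $\hat p_\pm$ be the integer power of $2$ nearest to $1/\hat\gamma_\pm$ on the logarithmic scale. Put
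$$T(x)=x^{\hat p_+}-x^{-\hat p_-},\qquad x>0.\tag{12}$$

*Theorem 3:* Let $f$ be a positive, infinitely differentiable density on $(0,\infty)$ with $|x^jf^{(j)}(x)|\le C_jf(x)$ for all $j$. Assume that $f$ varies regularly with exponent $-1-1/\gamma_+$ at infinity and $-1+1/\gamma_-$ at zero, where $\gamma_+,\gamma_->0$. Let
$$k/\ln n\to\infty,\quad k/n\to0,\quad h=n^{-1/9},\quad n^{-1/5}\le h_1\le n^{-1/9}.$$
Then the estimate (11), built from (3) and (12), is a probability density, and
$$\mathbb E\|\hat f-f\|_1=O(n^{-4/9}).$$

No second-order condition on the tails is needed, because the tail indices have to be estimated only to within a constant factor.

## IV. Application to Web-traffic characteristics

Table II of [1] reports Hill's estimates for four characteristics: $0.949$ for sub-session sizes, $0.898$ for response sizes, $0.712$ for inter-response times and $0.601$ for sub-session durations. All four lie in the favourable range of (10).

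The obstacle is therefore at the origin. The data are non-negative, so Corollary 1(a) applies both to the raw data and to their images under a fixed transformation to $[0,1]$.

The Pareto density $(1+\gamma x)^{-1-1/\gamma}$ used in [1] satisfies the conditions of Theorem 3 with $\gamma_+=\gamma$ and $\gamma_-=1$. Under that model, rule (12) suggests $T(x)=x-1/x$ for the first three characteristics and $T(x)=x^2-1/x$ for the fourth. These conclusions are asymptotic, and we have not carried out a numerical comparison.

## Appendix I
## Auxiliary results.

Put $m=nh_1$, $V_i=\hat f_{h_1}(X_i)$ and $\mu_j=\int u^jK(u)\,du$. Let $Z$ have density $K$ and be independent of the sample. Then $\mathbb E\tilde f^A$ is the density of $X_1+\sigma_1Z$. Given $X_1=y$, the variable $V_1$ equals
$$V(y)=\frac1m\Bigl[K(0)+\sum_{j=2}^nK\Bigl(\frac{X_j-y}{h_1}\Bigr)\Bigr].\tag{13}$$
We write
$$\lambda=f+1/m,\qquad q=f\,\mathbb EV^{-1},\qquad \epsilon=h_1^2\ell^{-2}+\min\{1,1/(mf)\}.$$
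Under (7), $\ln f$ is a Lipschitz function of $\operatorname{arsinh}y$. Hence $f,\lambda,\ell,\epsilon$ change by bounded factors when $\operatorname{arsinh}y$ changes by a bounded amount. Also, $f$ is bounded.

*Lemma 1:* Let $f$ satisfy (7).

(a) For every real $s$, $\mathbb EV(y)^s\le C\lambda(y)^s$. This remains true if a bounded number of the random summands in (13) are replaced by numbers from $[0,K(0)]$. For this part it is enough that $f\asymp f(y)$ on $[y-h_1,y+h_1]$.

(b) If $G$ is smooth and $|G^{(l)}(v)|\le Mv^{s-l}$ for $0\le l\le k$, then
$$|\partial_y^k\,\mathbb EG(V(y))|\le CM\lambda(y)^s\ell(y)^{-k},$$
where $C$ does not depend on $G$.

(c) We have $|q^{(k)}|\le C(f/\lambda)\ell^{-k}$ and $|q''|\le C\epsilon\,\ell^{-2}$. Uniformly on compact sets, $\mathbb EV^{-2}\to f^{-2}$ and
$$q=1-\tfrac12\mu_2h_1^2f''/f+O(1/m)+o(h_1^2).\tag{14}$$

*Proof:* (a) The variable $mV(y)$ lies between $c(1+N_1)$ and $C(1+N_2)$, where $N_1,N_2$ are binomial with means of order $mf(y)$. A binomial $N$ with mean $\nu$ satisfies $\mathbb E(1+N)^s\le C_s(1+\nu)^s$. For $s\ge0$ this is standard, and for $s<0$ it follows from $\mathbb P\{N\le\nu/2\}\le e^{-\nu/8}$.

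(b) The case $k=0$ follows from (a). For $k\ge1$, put $w_j=K(z_j/h_1)/m$ and write
$$\mathbb EG(V(y))=\int G\Bigl(\frac{K(0)}m+\sum_jw_j\Bigr)\prod_jf(y+z_j)\,dz .$$
Differentiate $k$ times under the integral, which (7) permits. For each $1\le l\le k$ we obtain at most $Cn^l$ terms in which exactly $l$ factors are differentiated. Label these factors $1,\dots,l$, and let their orders be $k_1,\dots,k_l\ge1$, with sum $k$.

Since $\int f^{(k_j)}=0$, we may replace $G$ in such a term by its $l$-fold difference
$$w_1\cdots w_l\int_{[0,1]^l}G^{(l)}\Bigl(V'+\sum_{j\le l}t_jw_j\Bigr)dt ,$$
where $V'$ is the argument of $G$ without $w_1,\dots,w_l$. By (7),
$$\int w_j\,|f^{(k_j)}(y+z_j)|\,dz_j\le Cn^{-1}f(y)\ell(y)^{-k_j}.$$
By (a), the term is thus at most $CMn^{-l}f^l\lambda^{s-l}\ell^{-k}$. Summation gives (b).

(c) The first bound follows from (b) and (7). It implies the second bound at points where $mf<1$.

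Let $mf(y_0)\ge1$, and work on the interval $|y-y_0|\le\ell(y_0)/2$. Put $\Delta=V-f$. Then $q=1+r_1+r_2$, where
$$r_1=-\frac{\mathbb E\Delta}f+\frac{\mathbb E\Delta^2}{f^2},\qquad r_2=-\mathbb E\frac{\Delta^3}{f^2V}.$$
The first two moments are explicit:
$$\mathbb E\Delta=\frac{K(0)}m+\frac{n-1}nK_{h_1}*f-f,$$
$$\operatorname{var}V=\frac{n-1}n\Bigl[\frac{(K^2)_{h_1}*f}m-\frac{(K_{h_1}*f)^2}n\Bigr].$$
Together with (7) and $1/n\le C/(mf)$, they give $|r_1^{(k)}|\le C\epsilon\,\ell^{-k}$ for all $k$. In particular $|r_2^{(6)}|\le C\ell^{-6}$.

Rosenthal's inequality gives $\mathbb E\Delta^6\le Cf^6\epsilon^3$. Hence $|r_2|\le C\epsilon^{3/2}$, by (a) and the Cauchy–Schwarz inequality. The Landau–Kolmogorov inequality on our interval now yields
$$\ell^2|r_2''|\le C\bigl(\|r_2\|_\infty^{2/3}\,\|\ell^6r_2^{(6)}\|_\infty^{1/3}+\|r_2\|_\infty\bigr)\le C\epsilon .$$
This proves the bound on $q''$. The same formulas give (14). The convergence of $\mathbb EV^{-2}$ follows from $\mathbb E\Delta^2\to0$ and (a). ■

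The next lemma controls the dependence created by the pilot. Its covering step is the one used in kernel regression [15].

*Lemma 2:* Let $f$ be any density. Let $g(y,v)$ take values in a normed space, and suppose that, for $v/2\le v'\le v$,
$$\|g(y,v)\|\le\zeta(y,v),\qquad\|g(y,v)-g(y,v')\|\le\zeta(y,v)\,\frac{v-v'}v .$$
Put $S=n^{-1}\sum_ig(X_i,V_i)$.

(a) In a separable Hilbert space, $\mathbb E\|S-\mathbb ES\|^2\le Cn^{-1}\mathbb E\,\zeta(X_1,V_1)^2$.

(b) If $\zeta$ is bounded, then changing one observation changes $S$ by at most $Cn^{-1}\sup\zeta$ in norm.

*Proof:* Put $P_{ij}=K((X_i-X_j)/h_1)/(mV_i)$. The rows of $P$ sum to one, and $P_{ij}\le1/2$ for $i\ne j$.

To bound a column sum, cover $[X_j-h_1,X_j+h_1]$ by four intervals of length $h_1/2$. If one of them contains $N$ observations, each of these has $mV_i\ge NK(1/2)$. Hence $\sum_iP_{ij}\le4K(0)/K(1/2)$.

The statistic $S_j=n^{-1}\sum_{i\ne j}g(X_i,V_i(1-P_{ij}))$ does not depend on $X_j$. With $\zeta_i=\zeta(X_i,V_i)$,
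$$n\|S-S_j\|\le\zeta_j+\sum_iP_{ij}\zeta_i .$$
This proves (b). The Cauchy–Schwarz inequality and the row and column bounds give $\sum_j\|S-S_j\|^2\le Cn^{-2}\sum_i\zeta_i^2$. Now apply, in each coordinate, the Efron–Stein inequality [16, Th. 3.1] in the form $\operatorname{var}S\le\sum_j\mathbb E(S-S_j)^2$. This proves (a). ■

The hypothesis of Lemma 2 will be checked using the Lipschitz property of $K$:
$$\|K_b-K_{b'}\|_r\le Cb^{1/r-1}\,\frac{b'-b}b,\qquad b\le b'\le2b,\quad1\le r\le\infty.\tag{15}$$

*Lemma 3:* For every density, $|J_n^*-\inf_{\mathcal B_n}J_n|\le C(\ln n/n)^{1/2}$.

*Proof:* By Lemma 2(b) in $L_1$ and (15), the variable $\xi=\|\tilde f^A-f\|_1$ has bounded differences $C/n$. McDiarmid's inequality [16, Th. 6.2] gives $\mathbb P\{|\xi-J_n|>t\}\le2e^{-cnt^2}$.

By (13) and (15), $\xi$ is Lipschitz in $(\ln h,\ln h_1)$ with constant $Cn$. A union bound over a grid of mesh $n^{-2}$ in these variables gives $\mathbb E\sup_{\mathcal B_n}|\xi-J_n|\le C(\ln n/n)^{1/2}$. ■

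## Appendix II
## Proof of Theorem 1.

*Proof:* An affine change of the data multiplies $h$ and $h_1$ by constants. We may therefore assume $c\le f\le C$ on $[-3,3]$. Then Lemma 1(a) holds for $|y|\le2$ with $\lambda\asymp1$.

*Proof of (5).* Take a smooth non-zero function $0\le\Psi\le1$ supported in $[0,1]$. Let $D=Ah$, where the constant $A\ge1$ is chosen below. The constants $c,C$ in this step do not depend on $A$. Put
$$\psi_k(x)=\Psi(x/D-k),\qquad0\le k<\lfloor1/D\rfloor .$$
These functions have disjoint supports in $[0,1]$, apart from endpoints. Write $\int\psi_k\tilde f^A=\eta_k+S_k$, where $\eta_k=n^{-1}\sum_i\psi_k(X_i)$ and the vector $(S_k)$ is the statistic of Lemma 2 for
$$g_k(y,v)=\mathbb E\psi_k(y+bZ)-\psi_k(y),\qquad b=hv^{-1/2}.$$
Since $\mathbb E|\xi-\mathbb E\xi|\le2\,\mathbb E|\xi-a|$ for any variable $\xi$ and constant $a$,
$$2J_n\ge\sum_k\mathbb E|\eta_k-\mathbb E\eta_k|-\sum_k\mathbb E|S_k-\mathbb ES_k|.\tag{16}$$

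Each $\eta_k$ has variance of order $D/n$ and fourth central moment $O(D^2/n^2)$. By Hölder's inequality, the first sum in (16) is at least $c(nD)^{-1/2}$.

For the second sum we use Lemma 2 with the Euclidean norm. For $|y|\le2$ we may take $\zeta=Cb^2/D^2=C/(A^2v)$.

- If $b\le D$, only boundedly many coordinates are non-zero. For these, $g_k$ and $b\,\partial_bg_k$ are $O(b^2/D^2)$, by Taylor's formula and the symmetry of $K$.
- If $b>D$, bound the Euclidean norm by the sum of absolute values and use (15) with $r=1$.

For $|y|>2$, only bandwidths above $1$ reach $[0,1]$. Then each coordinate is $O(D)$, and (15) with $r=\infty$ allows $\zeta=CD^{1/2}$.

Thus $\mathbb E\zeta^2\le C(A^{-4}+D)$. By Lemma 2(a) and the Cauchy–Schwarz inequality, the second sum in (16) is at most $C(A^{-2}+D^{1/2})(nD)^{-1/2}$. A large $A$ gives (5).

*Proof of (6).* By reflection it is enough to treat the right tail. Choose a smooth convex $\varphi$ with $\varphi=0$ on $(-\infty,-2]$, $\varphi(y)=y$ on $[2,\infty)$, and $\varphi''\ge c$ on $[-1,1]$. Choose a smooth non-decreasing $\Gamma$ with $\Gamma(s)=s$ on $[0,2]$ which is constant on $[4,\infty)$. For $R\ge2$ put
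$$\psi=\Gamma(\varphi/R),\qquad d(y,t)=\psi(y+t)+\psi(y-t)-2\psi(y).$$
The function $d$ has three properties.

1. If $y\le R$, then $d\ge0$. Indeed, either $\varphi(y+|t|)\le2R$ and convexity applies, or $\psi(y+|t|)\ge2\ge2\psi(y)$.
2. If $|y|,|t|\le1/2$, then $d\ge ct^2/R$.
3. Always $d\ge-C\min(1,t^2/R^2)$, since $\psi$ is bounded and $\psi''\ge-C/R^2$.

By the symmetry of $Z$,
$$CJ_n\ge\int\psi\,(\mathbb E\tilde f^A-f)=\tfrac12\,\mathbb E\,d(X_1,\sigma_1Z).$$
Given $X_1=y$ with $|y|\le1/2$, Lemma 1(a) and Markov's inequality show that $ch\le\sigma_1\le Ch$ with probability at least $1/2$. The three properties and (4) now give (6). ■

## Appendix III
## Proof of Theorem 2.

*Proof of (a):* Put $b=h\lambda^{-1/2}$ and $\beta=b/\ell$. We first show, using only (7), that
$$J_n\le C\int\Bigl[f\min(1,\beta^4)+h^2\epsilon\,\ell^{-2}+\min\bigl\{f,(f/(nb))^{1/2}\bigr\}\Bigr]dx.\tag{17}$$

Let $\rho\ge0$ be smooth and supported in $[-1,1]$, with integer translates summing to one. Put $\rho_j(y)=\rho(\operatorname{arsinh}y-j)$, $j\in\mathbb Z$. Let $f_j,\ell_j,b_j,\beta_j$ be the values of $f,\ell,b,\beta$ at $\sinh j$, and put $\pi_j=f_j\ell_j$.

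The function $\rho_j$ is supported in an interval $I_j$ of length $\asymp\ell_j$, and $|\rho_j^{(k)}|\le C\ell_j^{-k}$. Let $I_j^*$ be the $\ell_j$-neighbourhood of $I_j$. Split (3) into the pieces
$$\tilde f_j(x)=\frac1n\sum_i\rho_j(X_i)K_{\sigma_i}(x-X_i).$$
Clearly $\mathbb E\|\tilde f_j\|_1\le C\pi_j$. Markov's inequality and Lemma 1(a) give
$$\mathbb E\int_{\mathbb R\setminus I_j^*}\tilde f_j\le\mathbb E\,\rho_j(X_1)\mathbf 1\{\sigma_1>\ell_j\}\le C\pi_j\beta_j^4.\tag{18}$$

*Stochastic error.* Apply Lemma 2(a) in $L_2$ with $\zeta=C\rho_j(y)h^{-1/2}v^{1/4}$. This gives
$$\mathbb E\|\tilde f_j-\mathbb E\tilde f_j\|_2^2\le C\pi_j/(nb_j).$$
Using the Cauchy–Schwarz inequality on $I_j^*$ and (18) outside it,
$$\mathbb E\|\tilde f_j-\mathbb E\tilde f_j\|_1\le C\min\bigl\{\pi_j,\ \ell_j(f_j/(nb_j))^{1/2}+\pi_j\beta_j^4\bigr\}.$$
The sum over $j$ is bounded by the right side of (17).

*Bias.* Put
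$$Q_j=\mathbb E\tilde f_j-\rho_jf-\tfrac12\mu_2h^2(\rho_jq)'',\qquad\chi(t)=\mathbb Ee^{itZ}-1+\tfrac12\mu_2t^2 .$$
The Fourier transform of $Q_j$ is
$$\widehat Q_j(\omega)=\int e^{i\omega y}\rho_j(y)f(y)\,\mathbb E\chi\bigl(h\omega V(y)^{-1/2}\bigr)dy.$$

We have $|t^l\chi^{(l)}(t)|\le Ct^4$ for $0\le l\le5$. For $|t|\le1$ this is Taylor's formula. For $|t|>1$ and $l\le4$ it holds because $\mathbb Ee^{itZ}$ has bounded derivatives. For $l=5$ it holds because $u^5K(u)$ has bounded variation, so that $|\chi^{(5)}(t)|\le C/|t|$.

Thus Lemma 1(b) applies to $G(v)=\chi(h\omega v^{-1/2})$ with $M=C(h\omega)^4$, $s=-2$ and $k\le5$. Integrating by parts five times when $\ell_j|\omega|>1$, we get
$$|\widehat Q_j(\omega)|\le C\pi_j\frac{(b_j\omega)^4}{(1+\ell_j|\omega|)^5}\le\frac{C\pi_j\beta_j^4}{1+\ell_j|\omega|}.$$
Plancherel's identity gives $\|Q_j\|_2\le C\pi_j\beta_j^4\ell_j^{-1/2}$. Outside $I_j^*$ we have $Q_j=\mathbb E\tilde f_j$, so (18) yields $\|Q_j\|_1\le C\pi_j\beta_j^4$.

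We use this bound when $\beta_j\le1$, and the trivial bound $\|\mathbb E\tilde f_j-\rho_jf\|_1\le C\pi_j$ otherwise. With $\rho^*=\sum_{\beta_j\le1}\rho_j$,
$$\|\mathbb E\tilde f^A-f\|_1\le C\sum_j\pi_j\min(1,\beta_j^4)+Ch^2\|(\rho^*q)''\|_1 .$$
Where $\rho^*$ is locally constant, Lemma 1(c) gives $|(\rho^*q)''|\le C\epsilon\,\ell^{-2}$.

Any other point lies in two intervals $I_j,I_{j'}$ with $\beta_j\le1<\beta_{j'}$, so $\beta\asymp1$ there. At such a point Lemma 1(c) gives
$$h^2|(\rho^*q)''|\le Cf\beta^2\le Cf\min(1,\beta^4).$$
This proves (17).

*Evaluation of (17).* For later use we weaken (8) to
$$c\,\ell^{-1-1/\gamma_1}\le f\le C\,\ell^{-1-1/\gamma_2}.\tag{19}$$

The first integrand in (17) is at most $C\min(h^2\ell^{-2},h^4\ell^{1/\gamma_1-3})$. Its integral is $O(h^4)$ if $\gamma_1>1/2$. Otherwise, split the integral at $\ell=h^{-2\gamma_1/(1-\gamma_1)}$. This gives $O(h^4\ln(1/h))$ if $\gamma_1=1/2$, and $O(h^{2/(1-\gamma_1)})$ if $\gamma_1<1/2$.

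Splitting at $\ell=m^{\gamma_1/(1+\gamma_1)}$ shows that the second integral is $O(h^2h_1^2+h^2m^{-\gamma_1/(1+\gamma_1)})$.

Since $\lambda^{1/4}\le f^{1/4}+m^{-1/4}$, the third integral is at most
$$\Lambda\bigl(3/4,(nh)^2\bigr)+\Lambda\bigl(1/2,nh\sqrt m\bigr),\qquad\Lambda(\theta,N):=\int\min(f,f^\theta N^{\theta-1}).$$
Splitting at $\ell=N^{\gamma_2/(1+\gamma_2)}$ gives
$$\Lambda(\theta,N)\le C\bigl(N^{\theta-1}+N^{-1/(1+\gamma_2)}\bigr),\tag{20}$$
with an additional factor $\ln N$ when $\theta=\gamma_2/(1+\gamma_2)$.

We have $nh/\sqrt m\ge n^{1/6}$, which absorbs the logarithm at $\gamma_2=3$, and $m\ge\ln^4n$, which absorbs it at $\gamma_2=1$. So the third integral is
$$O\bigl((nh)^{-1/2}+(nh\sqrt m)^{-1/(1+\gamma_2)}\bigr).$$
Taking $\gamma_1=\gamma_2=\gamma$ proves (a). ■

*Proof of (b):* We bound $J_n$ below by each term of (9). The term $(nh)^{-1/2}$ is given by (5).

*The third and fourth terms.* In (6) we have $\bar F(R)\le CR^{-1/\gamma}$ and $B^2=h^2m/K(0)$. Take $R=Am^{\gamma/(1+\gamma)}$ with a large constant $A$. Then
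$$J_n\ge(h^2/R)\bigl(c-CA^{-1-1/\gamma}\bigr)\ge c\,h^2m^{-\gamma/(1+\gamma)}.\tag{21}$$
If $\gamma<1/2$, take instead $R=Ah^{-2\gamma/(1-\gamma)}$ with $A$ large. Then
$$J_n\ge\bigl(c/A-CA^{-1/\gamma}\bigr)h^{2/(1-\gamma)}\ge c\,h^{2/(1-\gamma)}.\tag{22}$$

*The last term.* For $\gamma\le1$ it is at most $(nh)^{-1/2}$. Let $\gamma>1$ and $x_0=A(nB)^{\gamma/(1+\gamma)}$. Since $B\le C\sqrt n$, we have $x_0\ge2B$. For $x\ge x_0$ and large $A$,
$$n\,\mathbb P\{|X_1-x|\le B\}\le CnBx^{-1-1/\gamma}\le1/2 .$$
By (4), $\tilde f^A(x)=0$ with probability at least $1/2$ for each such $x$. Therefore
$$J_n\ge\tfrac12\mathbb P\{X_1>x_0\}\ge c\,(nB)^{-1/(1+\gamma)}.$$

*The first two terms.* Fix a smooth $\psi$ supported in $[-a,a]$, and put $\sigma(y)=hV(y)^{-1/2}$. Then
$$\int\psi\,(\mathbb E\tilde f^A-f)=\int f(y)\,\mathbb E\bigl[\psi(y+\sigma(y)Z)-\psi(y)\bigr]dy.$$

By Taylor's formula and Lemma 1, the region $|y|\le2a+1$ contributes
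$$\frac{\mu_4}{24}h^4\int\psi\,(1/f)^{(4)}-\frac{\mu_2^2}4h^2h_1^2\int\psi\,(f''/f)''+O(h^2/m)+o(h^4+h^2h_1^2).\tag{23}$$
By (21), the term $O(h^2/m)$ is $O(J_n)$.

For $|y|>2a+1$, the kernel meets the support of $\psi$ only if $\sigma(y)\ge|y|/2$. So the integrand is at most $Cf\ell^{-1}\min(1,\beta^6)$.

- If $\gamma>1/3$, this is at most $Ch^4\ell^{1/\gamma-4}\min(1,\beta^2)$. Its integral is $o(h^4)$ by dominated convergence.
- If $\gamma\le1/3$, its integral is $O(h^{2/(1-\gamma)})$, as computed in part (a). This is $O(J_n)$ by (22).

Hence the sum of the first two terms of (23) is $O(J_n)+o(h^4+h^2h_1^2)$. If $(1/f)^{(4)}$ and $(f''/f)''$ are linearly independent, we can choose $\psi$ orthogonal to either one but not to the other. These two choices give $h^4+h^2h_1^2\le CJ_n$.

It remains to show that linear dependence forces $\gamma=1$. By (7), $f''/f=O(\ell^{-2})$. If $(f''/f)''\equiv0$, then $f''\equiv0$, which is impossible for a density. So dependence means that $(1/f)^{(4)}$ is a multiple of $(f''/f)''$. Integrating four times, we get
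$$1/f(x)=\alpha_3x^3+\alpha_2x^2+O(\ell(x)).$$
Positivity forces $\alpha_3=0$. Then (8) forces $\alpha_2\ne0$ and $\gamma=1$. ■

## Appendix IV
## Proof of Corollaries 1–3.

*Proof:* By Lemma 3, we may replace $J_n^*$ by $\inf_{\mathcal B_n}J_n$ in all the statements.

*Corollary 1.* In case (a), $\bar F(R)=0$ for some fixed $R\ge R_0$. Then (5) and (6) give $J_n\ge c\,(h^2+(nh)^{-1/2})\ge cn^{-2/5}$.

In case (b), choose bandwidths with $J_n\le Cn^{-4/9}$. By (5), $h\ge cn^{-1/9}$. Apply (6) with $R_n=\alpha n^{2/9}$ for a small constant $\alpha$. This gives $\bar F(R_n)\ge cn^{-4/9}\ge cR_n^{-2}$. Monotonicity of $\bar F$ extends the bound to all large $R$.

*Corollary 2.* For the upper bounds, substitute the stated bandwidths in (9). For $\gamma=1/2$, take $h=h_1=(n\ln^2n)^{-1/9}$.

For the lower bounds, note that for all $h$,
$$h^4+(nh)^{-1/2}\ge cn^{-4/9},\qquad h^{2/(1-\gamma)}+(nh)^{-1/2}\ge cn^{-2/(5-\gamma)}\quad(\gamma<1/2).$$
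Moreover $h\le\Phi_n^{1/4}$ and $hh_1\le\Phi_n^{1/2}$, so $hh_1^{1/2}\le\Phi_n^{3/8}$. The last term of (9) then gives $\Phi_n^{1+\gamma+3/8}\ge n^{-3/2}$, that is, $\Phi_n\ge n^{-12/(11+8\gamma)}$.

*Corollary 3.* Repeat the proof of (17) with $V(y)=\lambda(y)=f(y)$. Lemma 1(b) now follows from the chain rule, and $q\equiv1$. The summands are independent, so Lemma 2 is not needed. The error of (2) is therefore at most $Ch^4+C\Lambda(3/4,(nh)^2)$. Apply (20) with $h=n^{-1/9}$ for $\gamma\le3$, and with $h=n^{-1/(3+2\gamma)}$ for $\gamma>3$. ■

## Appendix V
## Proof of Theorem 3.

*Proof:* The map (12) is an increasing bijection from $(0,\infty)$ onto $\mathbb R$. Hence $\hat f$ is a probability density, and the $L_1$ error is the same before and after the transformation.

We first bound the error of Hill's estimator, following its standard consistency proof [17, Sec. 3.2]. Let $F$ be the distribution function of $X_1$. The function $U(t)=F^{-1}(1-1/t)$ varies regularly with exponent $\gamma_+$. By Potter's bounds, for each $\eta>0$ there is $t_0$ such that
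$$|\ln U(ts)-\ln U(t)-\gamma_+\ln s|\le\eta(1+\ln s),\qquad t\ge t_0,\ s\ge1 .$$

Write $X_i=U(e^{E_i})$ with standard exponential $E_i$. Since $k/n\to0$, we have $E_{(n-k)}\ge\ln t_0$ except with probability $O(e^{-cn})$. On this event,
$$|\hat\gamma_+-\gamma_+\bar E|\le\eta(1+\bar E),\qquad\bar E=\frac1k\sum_{i=1}^k\bigl(E_{(n-i+1)}-E_{(n-k)}\bigr).$$
The variable $\bar E$ is distributed as the mean of $k$ independent standard exponentials. Therefore
$$\mathbb P\{|\hat\gamma_+/\gamma_+-1|>0.1\}\le Ce^{-ck}=o(1/n).$$
The same holds for $\hat\gamma_-$.

Outside these exceptional events, $(\hat p_+,\hat p_-)$ belongs to the finite set of pairs of powers of $2$ with $p_\pm\gamma_\pm\in[0.64,1.58]$. Since the $L_1$ error never exceeds $2$, it is enough to prove the bound for each such non-random pair.

Put $u=\ln x$ and $y=\tau(u)=e^{p_+u}-e^{-p_-u}$. The transformed density is
$$g(y)=e^uf(e^u)/\tau'(u).$$
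The functions $\ln(e^uf(e^u))$ and $\ln\tau'(u)$ have bounded derivatives of every positive order, and $\tau'(u)\asymp\ell(y)$. Since $d/dy=\tau'(u)^{-1}d/du$, induction shows that $g$ satisfies (7).

By regular variation,
$$\frac{\ln g(y)}{\ln\ell(y)}\to-1-\frac1{p_\pm\gamma_\pm}\qquad\text{as }y\to\pm\infty .$$
So $g$ satisfies (19) with $\gamma_1=0.6$ and $\gamma_2=1.6$. By the evaluation of (17), the expected error is at most
$$C\bigl[h^4+h^2h_1^2+h^2m^{-3/8}+(nh)^{-1/2}+(nh\sqrt m)^{-5/13}\bigr].$$
For $h=n^{-1/9}$ and $n^{-1/5}\le h_1\le n^{-1/9}$, every term is $O(n^{-4/9})$. ■
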